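# The Cubic Formulation of the Ramping Polytope Is Worst-Case Optimal with Reserves and Period-Dependent Ramp Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex hull of the schedules of one ramping-constrained generator over $T$ periods has an extended formulation of size $O(T^3)$. We prove that this order is best possible for the generator model of Knueven, Ostrowski, and Wang, in which spinning reserve enters both ramping constraints, when the ramp limits may depend on the period. The bound $\Omega(T^3)$ holds for all linear and second-order cone formulations, and for semidefinite formulations with blocks of bounded order. It is attained by perturbing the ramp limits of one explicit generator by an arbitrarily small amount. Without the perturbation, and for a fixed minimum up time, that generator has a formulation of size $O(T)$. We also show that equal and constant ramp limits always allow size $O(T^{5/2})$ and can require size $\Omega(T^2)$.

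## 1 Introduction

Mixed-integer models of the unit commitment problem (UC) are only as strong as their descriptions of the individual generators. The strongest description is the convex hull of a generator's schedules, known as the ramping polytope. Knueven, Ostrowski, and Wang (2018) and, independently, Frangioni and Gentile (2015) obtained it by keeping one copy of the dispatch variables for each interval on which the generator might run. This takes $O(T^3)$ variables and constraints. Knueven et al. judged the formulation too large to use directly, and generated cuts from it instead. They also identified the growth of their cut-generating linear program as the obstacle to longer horizons.

This raises the question of whether the cubic size belongs to the construction or to the polytope. We show that it can belong to the polytope. For the constraints of Knueven et al., with ramp limits that may change from period to period, the smallest exact formulation has worst-case size $\Theta(T^3)$. No choice of auxiliary variables avoids this, and second-order cone constraints do not help. The source of the difficulty is the reserve. The ramping constraints split into two interleaved chains, which allow a running generator to carry two independent numbers through time.

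Section 2 reviews earlier work, gives the model, and states the results. Section 3 constructs the hard generator and then treats constant ramp limits. Section 4 concludes. The counting argument behind the lower bound does not involve generators, and we prove it in general form in Appendix A.

## 2 The Unit Commitment Problem

Without ramping, the minimum up and down time constraints have a convex hull description of linear size (Rajan and Takriti 2005). With ramping, Damcı-Kurt et al. (2016) and Pan and Guan (2016) describe hulls for two and three periods and give families of facets for longer horizons. Elgersma et al. (2026) survey the resulting trade-offs between tightness and size.

Exact formulations for general $T$ come from dynamic programming. The interval formulations mentioned above follow the algorithm of Frangioni and Gentile (2006). Bacci et al. (2024) extend them to convex costs, and also study smaller formulations with possibly weaker bounds. Guan et al. (2018) give a second kind of formulation, without reserves, that enumerates the output levels occurring at vertices. Its size is $O(T)$ when all other data are fixed. We know of no published lower bound for the deterministic ramping polytope that is superlinear in $T$.

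Lower bounds for extended formulations go back to Yannakakis (1991). The tight quadratic bound for the Birkhoff polytope uses fooling sets, but fooling sets cannot prove more than $(d+1)^2$ in dimension $d$ (Fiorini et al. 2013). The ramping polytope has dimension $O(T)$, so a cubic bound needs another argument. Ours is a fractional covering bound in the sense of Karchmer et al. (1995), applied to a new random family of inequalities. Kwan et al. (2022) construct other low-dimensional polytopes whose extension complexity is close to their number of vertices. The study of formulations with small semidefinite blocks follows Fawzi and Parrilo (2013).

### 2.1 3-bin Formulation

Write $[T]=\{1,\dots,T\}$. The binary variables $u_t,v_t,w_t$ indicate that the generator is on, starts up, and shuts down in period $t$. Its output is $p_t$, and its output plus spinning reserve is $\bar p_t$. We set $u_0=p_0=\bar p_0=0$ and omit terms with index below 1 from sums. A *schedule* is a vector $(p,\bar p,u,v,w)$ that satisfies, for all $t\in[T]$,

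$$u_t-u_{t-1}=v_t-w_t,\tag{1a}$$

$$\sum_{i=t-UT+1}^{t}v_i\le u_t,\qquad \sum_{i=t-DT+1}^{t}w_i\le 1-u_t,\tag{1b}$$

$$\underline P u_t\le p_t\le\bar p_t\le\overline P u_t,\tag{1c}$$

$$\bar p_t-p_{t-1}\le RU_t\,u_{t-1}+SU\,v_t,\tag{1d}$$

$$\bar p_{t-1}-p_t\le RD_t\,u_t+SD\,w_t.\tag{1e}$$

We assume that $0\le\underline P<\overline P$, that $SU,SD\in[\underline P,\overline P]$, that $UT,DT\in[T]$, and that the ramp limits are positive. The *ramping polytope* $\mathcal R$ is the convex hull of the schedules.

These are constraints (2)–(7) of Knueven et al. (2018), with a subscript $t$ on the ramp limits. Period-dependent limits appear in Frangioni and Gentile (2006). They arise, for example, when a generator with a constant ramp rate is scheduled over periods of unequal length.

### 2.2 The Interval Formulation

A *run* is a maximal interval $[c,d]$ of periods in which the generator is on. It is admissible if $d-c+1\ge UT$ or $d=T$. Its *dispatch polytope* is the set of schedules having this run and no other. It is nonempty and is described by $O(d-c+1)$ inequalities.

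We use the following result of Knueven et al. (2018, Appendix A). Let $\Gamma\subset\mathbb R^m_+$ be a polytope, and let $P^i=\{x: M^ix\le h^i\}$, $i\in[m]$, be nonempty polytopes. Then the system

$$M^ix^i\le\gamma_ih^i\quad(i\in[m]),\qquad x=\sum_i x^i,\qquad\gamma\in\Gamma\tag{2}$$

projects onto the convex hull of the sets $\sum_i\gamma_iP^i$, taken over the vertices $\gamma$ of $\Gamma$.

Consider the acyclic network with nodes $o_1,\dots,o_{T+1}$ and the following arcs. Each arc $o_t\to o_{t+1}$ carries the polytope $\{0\}$. Each admissible run $[c,d]$ gives an arc $o_c\to o_{\min(d+DT+1,\,T+1)}$ that carries its dispatch polytope. If $\Gamma$ is the polytope of unit flows from $o_1$ to $o_{T+1}$, then (2) describes $\mathcal R$ with $O(T^3)$ inequalities. This is the interval formulation, and it is valid for arbitrary ramp limits.

### 2.3 Lifts of the Ramping Polytope

A *lift* of a convex set $\Phi$ is a representation

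$$\Phi=\pi\big(\{\omega\in L: M_i(\omega)\succeq0,\ i\in[r]\}\big),\tag{3}$$

where $L$ is an affine subspace, $\pi$ is an affine map, and $M_i$ is an affine map into the symmetric matrices of order $k_i$. When every $k_i=1$, this is a linear extended formulation with $r$ inequalities. The least such $r$ is the *extension complexity* $\operatorname{xc}(\Phi)$.

**Theorem 1.** *Let $T\ge11$, $n=\lfloor(T-3)/8\rfloor$, and $0<\varepsilon\le1/2$. There are rational numbers $R_1,\dots,R_T\in[1-\varepsilon,1]$, with $O(\log(T/\varepsilon))$ bits each, that have the following property. For the generator with*

$$\underline P=1,\qquad SD=4,\qquad SU=\overline P=5,\qquad RU_t=RD_t=R_t,$$

*any $UT\le T/2$, and any $DT$, every lift of $\mathcal R$ satisfies*

$$\sum_{i=1}^r k_i^4\ge\frac{n^3}{56}.$$

*In particular, $\operatorname{xc}(\mathcal R)=\Theta(T^3)$.*

*Proof.* See Sections 3.1–3.4. □

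**Remark 1.** A second-order cone constraint of dimension $m$ can be written with fewer than $m$ blocks of order 2 (Ben-Tal and Nemirovski 2001). The cones in any second-order cone formulation of this polytope therefore have total dimension $\Omega(T^3)$. The bound also applies to the hull of any richer model that projects onto $\mathcal R$, such as one with variables for convex production costs or start-up categories.

**Remark 2.** Consider a cut-generating linear program in which the point to be separated enters the right-hand side affinely. Suppose its minimum is at most zero exactly for the points of $\mathcal R$. Adding one inequality turns it into a lift. Every such program thus has size $\Omega(T^3)$ for this generator, which matches the program of Knueven et al.

The variation in the ramp limits can be arbitrarily small, but it cannot be removed.

**Theorem 2.** *Suppose $RU_t=RD_t=R$ for all $t$, and let $K=\min\{T,\lceil(\overline P-\underline P)/R\rceil\}$.*

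*(a) We have $\operatorname{xc}(\mathcal R)=O\big(T(K+UT\sqrt K)\big)$, which is always $O(T^{5/2})$.*

*(b) If $T\ge10$, $n\le T/2$ is a positive integer, $R=\underline P=SD=1$, $SU=\overline P=n+2$, and $UT\le3$, then $\operatorname{xc}(\mathcal R)=\Theta(Tn)$.*

*Proof.* See Section 3.5. □

Setting every $R_t=1$ in Theorem 1 gives $K=4$. For fixed $UT$, the perturbation therefore raises the extension complexity from $O(T)$ to $\Theta(T^3)$.

## 3 A Generator That Requires Cubic Size

We first describe a pattern of inequalities that forces a large lift. We then realize this pattern on a face of $\mathcal R$.

### 3.1 A Family of Inequalities

Let $Z=[n]\times[n]\times\{0,\dots,n\}$. A *target* is a point $z_0=(a_0,b_0,y_0)\in Z$ with $y_0\ge1$, so there are $n^3$ targets. Given a target, choose signs $s_a\in\{\pm1\}$ for $a\ne a_0$ and $\sigma_b\in\{\pm1\}$ for $b\ne b_0$. Put

$$s_{a_0}=1,\qquad \eta_{b_0}=0,\qquad \eta_b=\sigma_b+\operatorname{sign}(b-b_0)\quad(b\ne b_0),\qquad y^*=y_0-1.$$

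For $a,b\in[n]$ and real $y\in[0,n]$, write $\Delta=y-y^*$ and define

$$f(a,b,y)=|\Delta|+(s_a+\eta_b)\Delta+n\big(|b-b_0|+s_a(b-b_0)\big).\tag{4}$$

There are three cases:

$$\begin{aligned}
f&=|\Delta|+s_a\Delta&&\text{if }b=b_0,\\
f&=|\Delta|+\sigma_b\Delta&&\text{if }b\ne b_0\text{ and }s_a=-\operatorname{sign}(b-b_0),\\
f&\ge-2|\Delta|+2n&&\text{if }b\ne b_0\text{ and }s_a=\operatorname{sign}(b-b_0).
\end{aligned}\tag{5}$$

Since $|\Delta|\le n$, we always have $f\ge0$. At the target, $f(z_0)=2$.

**Theorem 3.** *Let $\Phi$ be a convex set containing points $x^z$, $z\in Z$. Suppose that for every target and every choice of signs there is an affine function $\varphi\ge0$ on $\Phi$ with $\varphi(x^z)=f(z)$ for all $z\in Z$. Then every lift of $\Phi$ satisfies $\sum_i k_i^4\ge n^3/56$.*

*Proof.* See Appendix A. □

### 3.2 The Generator

Let $N=\lceil n^2/\varepsilon\rceil\ge2n^2$. We multiply all power quantities by $N$, so that

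$$\underline P=N,\qquad SD=4N,\qquad SU=\overline P=5N.$$

For $j\in[n]$ and $\theta\in\{-1,0,\dots,n\}$, put $m_j=(j-1)n$ and name the periods

$$A_j=2j-1,\qquad B_j=2n+2j-1,\qquad C_\theta=6n+2-2\theta,\qquad E_j=6n+2+2j.$$

The $C_\theta$ run backward in time, with $C_n=4n+2$ and $C_{-1}=E_1$. The last named period is $E_n=8n+2<T$. The ramp limits are

$$R_t=\begin{cases}
N-n^2&t\le2n,\\
N-m_j&t\in\{B_j,B_j+1\},\ j\in[n],\\
N-\theta/2&t\in\{C_\theta+1,C_\theta+2\},\ 0\le\theta\le n,\\
N-n&t\in\{E_2,\dots,E_n\},\\
N&\text{otherwise.}
\end{cases}$$

All of them lie in $[(1-\varepsilon)N,N]$.

The four groups of periods have separate roles. The generator starts at some $A_a$ and holds a level $q$. The periods $B_j$ expose the positive parts $(q-m_j)^+$. The periods $C_\theta$ introduce a second number $y$ and expose $(\theta-y)^+$. Finally, the generator runs until some $E_b$, and its shut-down forces $q=m_b+y$.

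### 3.3 From 3-bin Space to a Face

We restrict the set of schedules in seven steps. Each step sets to zero some affine functions that are nonnegative on the schedules remaining at that stage. The convex hull of the final set $S$ is therefore a face $\Phi$ of $\mathcal R$. We call a function on $S$ *affine* if it is the restriction of an affine function of $(p,\bar p,u,v,w)$.

**Step 1: one run.** Require $v_t=0$ unless $t$ is some $A_i$, and $w_t=0$ unless $t$ is some $E_j+1$. Also require $u_{2n}=1$ and $u_{8n+3}=0$. Every remaining schedule has a single run $[A_a,E_b]$ with $a,b\in[n]$. The indicators $\mathbf 1_{a=i}=v_{A_i}$ and $\mathbf 1_{b=j}=w_{E_j+1}$ are affine.

**Step 2: the start-up periods.** Write $\rho=N-n^2$. If the generator is on at $t=A_i$, then it is on at $t+1$, and

$$\bar p_t\le p_{t+1}+\rho\le\bar p_{t+1}+\rho\le p_t+2\rho.\tag{6}$$

We may therefore require $\bar p_{A_i}-p_{A_i}=2\rho\,u_{A_i}$ for every $i$. For $i\ge a$, equality holds throughout (6), so $p_{t+1}=p_t+\rho$. For $i>a$, the chain (6) also holds with $t-1$ in place of $t+1$, so $p_{t-1}=p_t+\rho$. Hence $p_{2i}=p_{2n}$ for all $i\ge a$. Define $q=p_{2n}-4N$. Then

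$$q\,\mathbf 1_{a\le i}=p_{2i}-4Nu_{2i}\tag{7}$$

is affine for every $i$.

**Step 3: the capacity limit.** In consecutive on periods we have $|p_t-p_{t-1}|\le R_t$. Require $p_t=p_{t-1}-R_t$ for $t\in\{B_1,\dots,B_n,4n+1,4n+2\}$. Require $p_t=p_{t-1}+R_t$ for $t\in\{B_1+1,\dots,B_n+1\}$. Then $p_{B_j-1}=4N+q$ for every $j$, and $p_{C_n}=2N+q$. Define

$$\kappa_j=5N+q-m_j-\bar p_{B_j}.$$

Constraint (1d) gives $\kappa_j\ge0$, and $\bar p_{B_j}\le5N$ gives $\kappa_j\ge q-m_j$. Thus

$$\kappa_j\ge(q-m_j)^+.\tag{8}$$

**Step 4: the second number.** For $0\le\theta\le n$, require equality in (1d) at $C_\theta+1$ and in (1e) at $C_\theta+2=C_{\theta-1}$. The two ramp limits involved are equal, so

$$p_{C_\theta}=2N+q\quad(-1\le\theta\le n),\qquad \bar p_{C_\theta+1}=3N+q-\theta/2\quad(0\le\theta\le n).$$

Describe the other variables in these periods by

$$\xi_\theta=4N+q-\bar p_{C_\theta},\qquad \zeta_\theta=3N+q+\theta/2-p_{C_\theta+1},\qquad y=\xi_{-1}.$$

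For $0\le\theta\le n$, consider the constraint $p_{C_\theta+1}\le\bar p_{C_\theta+1}$, constraint (1e) at $C_\theta+1$, and constraint (1d) at $C_\theta+2$. They read, respectively,

$$\zeta_\theta\ge\theta,\qquad \xi_\theta\ge\zeta_\theta,\qquad \xi_{\theta-1}\ge\zeta_\theta.\tag{9}$$

In particular, $y\ge\zeta_0\ge0$. Define $e_\theta=\sum_{i=0}^{\theta-1}(\xi_i-\zeta_i)$. By (9), we have $e_\theta\ge0$ and

$$e_\theta\ge\sum_{i=0}^{\theta-1}(\zeta_{i+1}-\zeta_i)=\zeta_\theta-\zeta_0\ge\theta-y.$$

Thus

$$e_\theta\ge(\theta-y)^+\qquad(0\le\theta\le n).\tag{10}$$

**Step 5: bounding $y$.** By (10), we may require $e_n=n-y$. Since $e_n\ge0$, we now have $0\le y\le n$.

**Step 6: the shut-down periods.** Require equality in (1e) at $E_j+1$ for every $j\in[n]$. Require equality in both (1d) and (1e) at $E_2,\dots,E_n$. For $j<b$, these equalities and (1d) at $E_j+1$ give

$$\begin{aligned}
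\bar p_{E_{j+1}}&=p_{E_j+1}+N-n=\bar p_{E_j}-n,\\
p_{E_{j+1}}&=\bar p_{E_j+1}-N+n\le p_{E_j}+n.
\end{aligned}\tag{11}$$

Equality at $E_b+1$ gives $\bar p_{E_b}=SD=4N$. Since $\bar p_{E_1}=4N+q-y$, the first line of (11) yields

$$q=m_b+y.\tag{12}$$

Since $p_{E_1}=2N+q$, the second line yields $p_{E_j}\le2N+q+m_j$ for $j\le b$. Define $\lambda_j=p_{E_j}-(2N+2m_j)u_{E_j}$. Then

$$\lambda_j\le(q-m_j)\,\mathbf 1_{b\ge j}=(q-m_j)^+\le\kappa_j.\tag{13}$$

The middle equality uses (12) and $0\le y\le n$, and the last inequality is (8).

**Step 7: closing the gap.** By (13), we may require $\kappa_j=\lambda_j$ for all $j$. Equality then holds throughout (13). It follows that $q\,\mathbf 1_{b\ge j}=\lambda_j+m_ju_{E_j}$ is affine.

Taking differences here and in (7), we obtain the following summary.

**Lemma 1.** *On $S$, we have $0\le y\le n$, $q=(b-1)n+y$, and $e_\theta\ge(\theta-y)^+$ for $0\le\theta\le n$. The functions $y$, $e_\theta$, $\mathbf 1_{a=i}$, $\mathbf 1_{b=j}$, $q\,\mathbf 1_{a=i}$, and $q\,\mathbf 1_{b=j}$ are affine.*

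### 3.4 Schedules on the Face

**Lemma 2.** *For every $z=(a,b,y)\in Z$ there is a schedule $x^z\in S$ with these values of $a,b,y$, and with $e_\theta=(\theta-y)^+$ for all $0\le\theta\le n$.*

*Proof.* Put $q=m_b+y\in[0,n^2]$. Let the generator run on $[A_a,E_b]$, with the dispatch in Table 1.

**Table 1: The schedule $x^z$.**

| Period $t$ | $p_t-q$ | $\bar p_t-q$ |
|---|---|---|
| $A_i$, for $i\ge a$ | $3N+n^2$ | $5N-n^2$ |
| $A_i+1$, for $i\ge a$ | $4N$ | $4N$ |
| $B_j$ | $3N+m_j$ | $5N-\max(q,m_j)$ |
| $B_j+1$ | $4N$ | $4N$ |
| $4n+1$ | $3N$ | $3N$ |
| $C_\theta$, for $0\le\theta\le n$ | $2N$ | $4N-\max(y,\theta+1)$ |
| $C_\theta+1$, for $0\le\theta\le n$ | $3N+\theta/2-\max(y,\theta)$ | $3N-\theta/2$ |
| $E_j$, for $j\le b$ | $2N+m_j$ | $4N-y-m_j$ |
| $E_j+1$, for $j<b$ | $3N-y-m_j$ | $3N+m_j$ |

The run has length at least $4n+6$, while $T\le8n+10$. Hence (1b) holds for $UT\le T/2$ and any $DT$. Since $N\ge2n^2$, every row satisfies $N\le p_t\le\bar p_t\le5N$. Also $\bar p_{A_a}\le SU$ and $\bar p_{E_b}=SD$.

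Between consecutive on periods, (1d) and (1e) hold with equality, apart from the following cases:

- (1d) at $B_j$ and (1e) at $B_j+1$ have slack $(q-m_j)^+$;
- (1d) at $4n+1$ has slack $2N$, and (1d) at $C_n$ has slack $n+1$;
- (1e) at $C_\theta+1$ has slack $\max(y,\theta+1)-\max(y,\theta)$.

All of these slacks are nonnegative, so $x^z$ is a schedule. It meets the requirements of Steps 1–4 and 6 by inspection.

We have $\xi_\theta=\max(y,\theta+1)$ and $\zeta_\theta=\max(y,\theta)$. In particular $\xi_{-1}=y$, and $e_\theta$ telescopes to $(\theta-y)^+$. This gives Step 5. Finally, $\kappa_j=\lambda_j=(q-m_j)^+$, which gives Step 7. □

*Proof of Theorem 1.* Fix a target and a choice of signs, and put $q^*=m_{b_0}+y^*$. Define on $S$

$$\begin{aligned}
\varphi={}&2e_{y^*}+(y-y^*)+\sum_{i=1}^n s_i\,(q-q^*)\,\mathbf 1_{a=i}\\
&+\sum_{j=1}^n\Big(\eta_j\,(q-m_j-y^*)+n|j-b_0|\Big)\mathbf 1_{b=j}.
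\end{aligned}$$

This function is affine by Lemma 1. We have

$$q-q^*=n(b-b_0)+\Delta,\qquad q-m_b-y^*=\Delta,\qquad |\Delta|=2(y^*-y)^++\Delta.$$

Substituting these gives

$$\varphi=f(a,b,y)+2\big(e_{y^*}-(y^*-y)^+\big).$$

By (5) and (10), $\varphi\ge0$ on $S$, and hence on $\Phi$. By Lemma 2, $\varphi(x^z)=f(z)$ for all $z\in Z$. Theorem 3 therefore applies to $\Phi$.

A lift of $\mathcal R$ becomes a lift of the face $\Phi$, with the same blocks, after adding equations. This proves the lower bound. The matching upper bound is the formulation of Section 2.2. □

### 3.5 Constant Ramp Limits

*Proof of Theorem 2(a).* We adapt the output levels of Guan et al. (2018) to reserves, and we group the start-up times to handle $UT$.

A dispatch polytope is defined by bounds on single variables and by bounds of $0$ or $R$ on differences of two variables. At a vertex, each variable is joined to a tight bound by a path of tight difference constraints. All its dispatch coordinates in on periods therefore lie in

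$$\Lambda=\big(\{\underline P,\overline P,SU,SD\}+R\,\{-2T,\dots,2T\}\big)\cap[\underline P,\overline P],$$

which has $O(K)$ elements.

In a run of at least two periods, the argument of (6) gives $\bar p_t-p_t\le2R$. Call $(p,\bar p)\in\Lambda^2$ a *state* if $0\le\bar p-p\le2R$. A state $(p',\bar p')$ *may follow* it if $\bar p'\le p+R$ and $\bar p\le p'+R$. There are $O(K)$ states, and $O(1)$ states may follow each one. A *grid* over a range of periods has one node for each period and state, with arcs for these transitions.

Let $\delta=\lceil\sqrt K\rceil$. In the network of Section 2.2, keep only those run arcs whose length is less than $UT+\delta$. There are $O(T\delta)$ of them, and they need $O(T\delta(UT+\delta))$ inequalities in total. Replace the other run arcs by two kinds of grids.

- There is one common grid over $[T]$. Its state $(p,\bar p)$ in period $d$ has an exit arc to $o_{\min(d+DT+1,\,T+1)}$ if $\bar p\le SD$ or $d=T$.
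- For each positive multiple $j$ of $\delta$ with $j+UT\le T$, there is a private grid over the periods $j-\delta+1,\dots,j+UT-1$. For $j-\delta<c\le j$, node $o_c$ has entry arcs to the states of period $c$ with $\bar p\le SU$. The last period of the private grid has transition arcs into period $j+UT$ of the common grid.

Each new arc carries a single point. An arc entering a state in period $t$ contributes $p_t$, $\bar p_t$, and $u_t=1$. Entry arcs also contribute $v_c=1$, and exit arcs with $d<T$ contribute $w_{d+1}=1$.

Every passage through the grids gives a feasible dispatch on a run longer than $UT$. Conversely, let $[c,d]$ have length at least $UT+\delta$, and put $j=\delta\lceil c/\delta\rceil$. Then $d\ge j+UT$, so every vertex of its dispatch polytope is represented. Thus (2) still describes $\mathcal R$. Its size is

$$O\big(T\delta(UT+\delta)+(T/\delta)(UT+\delta)K+TK\big)=O\big(T(K+UT\sqrt K)\big).\qquad\square$$

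*Proof of Theorem 2(b).* The upper bound follows from (a). For the lower bound, put $m=\lfloor(T-n-1)/2\rfloor\ge2$.

Pass to the face on which start-ups occur only in periods $1,3,\dots,2m-1$, no shut-down occurs before period $2m+2$, $u_{2m}=1$, and $u_T=0$. Let $2a-1$ be the start-up period and put $H=p_{2m}$. Apply Step 2 with $\rho=1$ to the first $2m$ periods. This makes every $H\,\mathbf 1_{a=i}$ affine.

For $t>2m$, require equality in the valid inequality $p_{t-1}-p_t\le u_t+w_t$. The output now falls by one unit per period until it reaches 1, and the generator shuts down in period $2m+H$. Hence every function of $H$ is affine.

Each pair $(a,H)\in[m]\times\{2,\dots,n+1\}$ occurs on this face. In the odd periods of the run before $2m$, take $(p_t,\bar p_t)=(H-1,H+1)$. In its other periods, take $\bar p_t=p_t$.

For a pair $(a_0,H_0)$, consider the nonnegative affine function

$$|H-H_0+1|+s_a(H-H_0+1),\qquad s_{a_0}=1,\quad s_a=-1\ \ (a\ne a_0).$$

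It is positive at $(a_0,H_0)$. It vanishes at $(a_0,H)$ for $H<H_0$, and at $(a,H)$ for $a\ne a_0$ and $H\ge H_0$. So, of any two distinct pairs, one is a zero of the function of the other.

Take a linear lift and fix a preimage of each of these $mn$ schedules. By Lemma 3 in Appendix A, each pair has an inequality that is slack at its own preimage and tight at the preimages of the zeros of its function. These inequalities are distinct, so there are at least $mn=\Omega(Tn)$ of them. □

### 3.6 Reflections

Theorem 1 is an asymptotic worst-case statement. Its constant is too small to say anything about a 24-period instance. It rules out an exact linear or second-order cone formulation of size $o(T^3)$ that applies to all generators of the form (1). It does not concern approximate formulations.

The proof uses three features of the generator.

1. The reserve enters the ramp-down constraint (1e), as it does in Knueven et al. (2018). Many models bound only $p_{t-1}-p_t$, and we make no claim about them.
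2. The ramp limits vary. For equal ramp-up and ramp-down limits, Theorem 2(a) shows that this is necessary.
3. The start-up and shut-down limits exceed $\underline P$ by more than one ramp. We do not determine the worst case when $SU=SD=\underline P$.

## 4 Conclusion

With reserves in both ramping constraints and period-dependent ramp limits, the interval formulation has the smallest possible worst-case order of size. This holds among all linear formulations, all second-order cone formulations, and all semidefinite formulations with blocks of bounded order. For equal and constant ramp limits, the worst case for linear formulations is $\Theta(T^2)$ when $UT$ is bounded, and lies between $\Omega(T^2)$ and $O(T^{5/2})$ in general. The exact order for long minimum up times remains open, as does the case of constant but unequal limits.

## References

Bacci T, Frangioni A, Gentile C, Tavlaridis-Gyparakis K (2024) New mixed-integer nonlinear programming formulations for the unit commitment problems with ramping constraints. *Operations Research* 72(5):2153–2167.

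Ben-Tal A, Nemirovski A (2001) On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26(2):193–205.

Damcı-Kurt P, Küçükyavuz S, Rajan D, Atamtürk A (2016) A polyhedral study of production ramping. *Mathematical Programming* 158:175–205.

Elgersma MB, Aardal KI, de Weerdt MM, Morales-España G (2026) Tight formulations for unit commitment with different levels of details, Part I: Models and theoretical insights. arXiv:2607.07421.

Fawzi H (2019) On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming* 175:109–118.

Fawzi H, Parrilo PA (2013) Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571.

Fiorini S, Kaibel V, Pashkovich K, Theis DO (2013) Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Mathematics* 313(1):67–83.

Frangioni A, Gentile C (2006) Solving nonlinear single-unit commitment problems with ramping constraints. *Operations Research* 54(4):767–775.

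Frangioni A, Gentile C (2015) New MIP formulations for the single-unit commitment problems with ramping constraints. IASI Research Report 15-06.

Guan Y, Pan K, Zhou K (2018) Polynomial time algorithms and extended formulations for unit commitment problems. *IISE Transactions* 50(8):735–751.

Karchmer M, Kushilevitz E, Nisan N (1995) Fractional covers and communication complexity. *SIAM Journal on Discrete Mathematics* 8(1):76–92.

Karger DR (1998) Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming* 82:41–81.

Knueven B, Ostrowski J, Wang J (2018) The ramping polytope and cut generation for the unit commitment problem. *INFORMS Journal on Computing* 30(4):739–749.

Kwan M, Sauermann L, Zhao Y (2022) Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society* 375(6):4209–4250.

Pan K, Guan Y (2016) A polyhedral study of the integrated minimum-up/-down time and ramping polytope. arXiv:1604.02184.

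Rajan D, Takriti S (2005) Minimum up/down polytopes of the unit commitment problem with start-up costs. IBM Research Report RC23628.

Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43(3):441–466.

## A Random Inequalities and the Size of a Lift

We prove Theorem 3 by showing that each target must be separated from the zeros of $f$ by some block of the lift. When the signs are random, one block can do this for only a bounded expected number of targets.

### A.1 Blocks and Subspaces

Consider a lift (3) of $\Phi$ and finitely many points $x^z\in\Phi$. Fix a feasible preimage $\omega^z$ of each, and let $V^i_z\subseteq\mathbb R^{k_i}$ be the range of $M_i(\omega^z)$. For a set $G$ of indices, write $V^i(G)=\sum_{z\in G}V^i_z$. The first lemma is the standard support argument for semidefinite blocks (compare Fawzi 2019).

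**Lemma 3.** *Let $\varphi$ be affine and nonnegative on $\Phi$. Suppose that $\varphi(x^{z_0})>0$ and that $G=\{z:\varphi(x^z)=0\}$ is nonempty. Then $V^i_{z_0}\not\subseteq V^i(G)$ for some $i$.*

*Proof.* Let $\bar\omega$ be the average of the $\omega^z$ over $z\in G$. The range of a sum of positive semidefinite matrices is the sum of their ranges, so $M_i(\bar\omega)$ has range $V^i(G)$. Suppose this range contains $V^i_{z_0}$ for every $i$. Then $\bar\omega+\delta(\bar\omega-\omega^{z_0})$ is feasible for small $\delta>0$. At its image, $\varphi$ equals $-\delta\varphi(x^{z_0})<0$, a contradiction. □

From now on we consider a single block of order $k$ and drop the superscript. The next lemma is a variant of the matroid sampling argument of Karger (1998).

**Lemma 4.** *Let $U\subseteq\mathbb R^k$ be a subspace, and let $G_1,\dots,G_m$ be disjoint sets with*

$$V(G_1)\supseteq\dots\supseteq V(G_m)\supseteq U.$$

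*Select each element of their union independently with probability at least $1/4$. Then the sum of the selected subspaces fails to contain $U$ with probability at most $k(3/4)^m$.*

*Proof.* The case $m=0$ is trivial. Let $W_j$ be the sum of the subspaces selected from $G_1,\dots,G_j$, with $W_0=\{0\}$. Put $d_0=k$ and $d_j=\dim(V(G_j)+W_j)-\dim W_j$.

Condition on the selections from $G_1,\dots,G_{j-1}$. Add all the subspaces $V_z$, $z\in G_j$, to $W_{j-1}$ in a fixed order, and let $g_z$ be the gain in dimension due to $V_z$. By nesting,

$$\sum_{z\in G_j}g_z=\dim(V(G_j)+W_{j-1})-\dim W_{j-1}\le d_{j-1}.$$

Omitting some subspaces cannot decrease the gains of the others. So $\dim W_j-\dim W_{j-1}$ is at least the sum of the selected $g_z$. Since $V(G_j)+W_j=V(G_j)+W_{j-1}$, it follows that $d_j$ is at most the sum of the unselected $g_z$.

Hence $\mathbb E\,d_j\le\frac34\mathbb E\,d_{j-1}$, and $\Pr[d_m\ge1]\le k(3/4)^m$. If $d_m=0$, then $U\subseteq V(G_m)\subseteq W_m$. □

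### A.2 Counting the Targets

For $z=(a,b,y)\in Z$, call $a$ its *row*, $b$ its *column*, and $(a,b)$ its *cell*. Rows and columns are *lines*.

Fix a target $z_0=(a_0,b_0,y_0)$ and choose its signs independently and uniformly at random. The value $f(a,b,y)$ depends only on the signs of its own row and column. From (5) we read off four facts.

- **(Z1)** If $y<y_0$, then $f(a_0,b_0,y)=0$.
- **(Z2)** If $b<b_0$, then $f(a_0,b,y)=0$ for at least one value of $\sigma_b$.
- **(Z3)** If $a\ne a_0$, then $f(a,b_0,y)=0$ for at least one value of $s_a$.
- **(Z4)** If $a\ne a_0$ and $b\ne b_0$, then $f(a,b,y)=0$ for at least one value of $(s_a,\sigma_b)$.

**Lemma 5.** *Let $V_z\subseteq\mathbb R^k$, $z\in Z$, be arbitrary subspaces. For each target $z_0$, let $\mu(z_0)$ be the probability that $V_{z_0}\not\subseteq V(\{z:f(z)=0\})$. Then $\sum_{z_0}\mu(z_0)\le56k^4$.*

*Proof.* We assign depths to lines and to cells, independently of the target and the signs. We then show that $\mu$ decays geometrically in each depth.

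*Depths of lines.* Build sets $G_1,G_2,\dots$ as follows. To form $G_j$, start with the empty set. Repeatedly add a point $z$ with $V_z\not\subseteq V(G_j)$ that shares no line with any point of $G_1\cup\dots\cup G_j$. Stop when no such point remains.

Each $G_j$ has at most $k$ points. Every point that shares no line with $G_1\cup\dots\cup G_j$ has its subspace contained in $V(G_j)$. In particular, $V(G_j)\supseteq V(G_{j+1})$. A line has *depth* $j-1$ if it meets $G_j$, and infinite depth if it meets none of these sets. At most $2k$ lines have any given finite depth.

Suppose both lines of $z_0$ have depth at least $m$. Then $V(G_1)\supseteq\dots\supseteq V(G_m)\supseteq V_{z_0}$. The points of $G_1\cup\dots\cup G_m$ have distinct rows and distinct columns, and they avoid $a_0$ and $b_0$. By (Z4), they are zeros of $f$ independently, each with probability at least $1/4$. Lemma 4 gives

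$$\mu(z_0)\le k(3/4)^m.\tag{14}$$

*Depths of cells.* Fix a line $\ell$, and order its cells by their other coordinate. Make repeated passes through the cells that have not yet been used. During a pass, take one point from the current cell if some point there enlarges the sum of the subspaces taken in this pass. In that case, mark the cell as used.

A cell has *depth* $j-1$ in $\ell$ if it is used in pass $j$, and infinite depth if it is never used. At most $k$ cells of $\ell$ have any given finite depth.

Suppose $z_0$ lies in $\ell$ and its cell has depth at least $m'$ in $\ell$. For $j\le m'$, let $G'_j$ consist of the points taken in pass $j$ before this cell is reached. Pass $j$ leaves the cell unused, so $V_{z_0}\subseteq V(G'_j)$. For $j<m'$, each point of $G'_{j+1}$ lies in an earlier cell that pass $j$ also left unused, so $V(G'_{j+1})\subseteq V(G'_j)$.

The points of $G'_1\cup\dots\cup G'_{m'}$ lie in distinct cells of $\ell$ that precede the cell of $z_0$. Apply (Z2) if $\ell$ is a row, and (Z3) if it is a column. These points are zeros of $f$ independently, each with probability at least $1/2$. Lemma 4 gives

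$$\mu(z_0)\le k(3/4)^{m'}.\tag{15}$$

*Targets in one cell.* By (Z1), $\mu(z_0)>0$ requires $V_{z_0}\not\subseteq\sum_{y<y_0}V_{(a_0,b_0,y)}$. This can happen for at most $k$ targets in each cell.

*Summation.* Assign each target to one of its two lines having the smaller depth $m$, and let $m'$ be the depth of its cell in that line. If either depth is infinite, then $\mu(z_0)=0$ by (14) or (15). For each finite pair $(m,m')$, at most $2k\cdot k\cdot k$ targets have $\mu(z_0)>0$. Therefore

$$\sum_{z_0}\mu(z_0)\le2k^4\sum_{m,m'\ge0}(3/4)^{\max(m,m')}=2k^4\sum_{j\ge0}(2j+1)(3/4)^j=56k^4.\qquad\square$$

*Proof of Theorem 3.* Fix a lift of $\Phi$, and let $\mu_i$ be the function of Lemma 5 for block $i$. For every target and every choice of signs, we have $f(z_0)=2$. The zero set of $f$ is nonempty by (Z1). By Lemma 3, some block $i$ therefore satisfies $V^i_{z_0}\not\subseteq V^i(\{z:f(z)=0\})$.

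Taking expectations gives $\sum_i\mu_i(z_0)\ge1$. Summing over the $n^3$ targets and applying Lemma 5, we obtain

$$n^3\le\sum_{i=1}^r\sum_{z_0}\mu_i(z_0)\le56\sum_{i=1}^r k_i^4.\qquad\square$$
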